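# The Communication Cost of Superlinear Convergence for Smooth Time-Invariant Methods in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many real numbers a network of agents must exchange per iteration to minimize a sum of possibly non-convex functions of $n$ variables at a superlinear rate. We consider all time-invariant iterations with smooth local maps, finite memory and a fixed message schedule. They must converge from all nearby states and for all small quadratic perturbations of the costs, with equilibria that depend differentiably on the perturbation. Draw one edge for each transmitted number, and let $\tau$ be the largest number of edge-disjoint spanning trees in the resulting multigraph. At a nondegenerate unconstrained minimizer, linear convergence is attainable if and only if $\tau\ge 2n$, and superlinear convergence if and only if $\tau\ge n(n+5)/2$. With $m<n$ regular private equality constraints, the necessary conditions hold with $n-m$ in place of $n$, and $n(n+5)/2-m$ trees give quadratic convergence. The threshold $n(n+5)/2$ also decides whether one linear rate can hold at all equilibria of all quadratic problems with a positive definite total Hessian. If some cut carries fewer numbers than this, then for iterations of a given size the rate of the full state deteriorates polynomially with the condition number, even for strongly convex local costs.

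## I. Introduction

Matei and Baras [1] studied networks in which each agent holds one term of a cost function and one equality constraint. They applied two Lagrangian methods and the method of multipliers to a lifted problem and proved local linear convergence. They could not recover the superlinear rate of the centralized method of multipliers, and attributed this to the lack of regularity of the lifted problem. If only outer iterations are counted, regularity is not the obstacle: Fernández and Solodov [2] prove superlinear convergence for increasing penalties without any constraint qualification. Each outer iteration, however, contains an inner loop whose communication is not bounded. What remains to be understood is how much communication a superlinearly convergent iteration needs.

Second-order methods that exchange only vectors, such as ESOM [3], have linear guarantees. Faster rates have been obtained by flooding Hessians or their low-rank innovations [4], by compressed Hessian learning [5], and by compressed Hessian tracking with a growing number of consensus steps [6]. The last method also has a local linear rate independent of the condition number when the number of consensus steps is fixed. The round lower bounds in [7], [8] restrict the local computations and use high-dimensional instances, so they do not address local rates in a fixed dimension.

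The closest earlier results count real-valued messages. Extending work of Abelson [9], Luo and Tsitsiklis [10] proved, for a class of smooth protocols, that two parties need $\Omega(n^2)$ messages to compute an entry of the inverse of a sum of two matrices *exactly*. This does not bound the cost of one step of an iteration that has memory and never terminates. In economics, Mount and Reiter [11] bounded the size of the messages needed to verify an equilibrium. Saari and Simon [12] and Jordan [13] studied the information needed to converge to one. Packings of trees are a known way to aggregate and broadcast data, and Tyurin [14] uses them to obtain nearly optimal stochastic gradient methods under bandwidth limits. Table I compares these settings.

**Table I. Settings of communication lower bounds**

| Requirement | Algorithms | Quantity bounded | Source |
|---|---|---|---|
| prescribed accuracy | restricted local operations | rounds or time | [7], [8], [14] |
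| exact computation | finite smooth protocols | total real messages | [9], [10] |
| verification or stability of an equilibrium | regular mechanisms | size of the message space | [11], [13] |
| superlinear or uniform linear rate | smooth time-invariant iterations | real messages per link and iteration | this paper |

For unconstrained problems we determine, on every connected graph, exactly which link budgets allow a smooth time-invariant iteration to converge superlinearly. They are the budgets that allow Newton's method to be run by summing gradients and Hessians and broadcasting the new point along spanning trees. Additional memory, local computation or interaction within an iteration does not save a single number. For constrained problems our necessary and sufficient thresholds differ, but their ratio tends to one as $m/n\to0$.

The proofs use the classical device of combining equilibria that have the same messages [11]. The main new step is to show that, on such combinations, superlinear convergence makes the determinant of the total Hessian an invertible function on a product of algebraic varieties. A theorem of Rosenlicht then forces the determinant to factor, which limits how much curvature information the agents can withhold.

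Section II gives the model and Section III the algorithms and theorems. Section IV develops the tools common to all lower bounds. Section V treats linear and superlinear convergence, and Section VI the dependence on conditioning. Three supporting results are proved in the Appendix.

*Notations and definitions.* We write $A'$ for the transpose of $A$, and $\mathbb S^n$ for the symmetric $n\times n$ matrices. The derivative of a map $M$ is $\mathrm dM$. Norms are Euclidean or spectral. Smooth means $C^\infty$, although the lower bounds use only two derivatives of the maps that define an iteration.

## II. Problem description

### A. Communication model

The agents are the $N\ge2$ nodes of a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. A *budget* $\beta$ assigns an integer $\beta_e\ge0$ to each edge. At most $\beta_e$ real numbers may cross $e$ in one iteration, counting both directions. Let $\tau(\beta)$ be the largest size of a family of spanning trees, repetitions allowed, that uses each edge $e$ at most $\beta_e$ times.

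**Proposition II.1** (Nash-Williams [15], Tutte [16]). *For an integer $t$, we have $\tau(\beta)\ge t$ if and only if, for every partition of $\mathcal V$ into $\ell\ge2$ nonempty parts, the edges joining different parts have total budget at least $t(\ell-1)$.*

### B. Optimization model

Agent $i$ holds $f_i:\mathbb R^n\to\mathbb R$ and, if $i\le m$, a function $h_i:\mathbb R^n\to\mathbb R$. Here $0\le m\le N$ and $d:=n-m\ge1$. The problem is

$$
(P)\qquad \min_x\ \sum_{i=1}^N f_i(x)\quad\text{subject to}\quad h_i(x)=0,\quad i=1,\dots,m.
$$

**Assumption II.1.** The functions are smooth, and $x^*$ is a local minimizer at which the vectors $\nabla h_i(x^*)$ are linearly independent. The Hessian of the Lagrangian at $x^*$ is positive definite on their orthogonal complement.

A method tailored to one problem could have the solution built in, so the data must be allowed to vary. For $\theta_i=(g_i,H_i)\in\mathbb R^n\times\mathbb S^n$, let $(P_\theta)$ be the problem with local costs

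$$
f_i(x)+g_i'x+\tfrac12x'H_ix.
$$

Only agent $i$ knows $\theta_i$. For small $\theta$, the implicit function theorem gives a smooth local minimizer $x^*(\theta)$. Its derivative has rank $d$, since linear perturbations move it in every direction tangent to the feasible set.

### C. Iteration model

Agent $i$ has a finite-dimensional state $z_i$ that contains its estimate $x_i$. The full state is $z\in\mathbb R^q$, and $x_i=C_iz$ for a coordinate projection $C_i$.

An *iteration* consists of a fixed finite sequence of scalar messages, followed by an update of all states. Each message has a prescribed sender and a prescribed neighboring recipient. Its value is a function of the sender's $z_i$, of its $\theta_i$, and of the messages it received earlier in the sequence. The new $z_i$ is a function of $z_i$, $\theta_i$ and all messages received by $i$.

These *local maps* are smooth on open domains and do not change with time. Otherwise they are arbitrary, and may depend on the agent's identity, the graph and the whole nominal problem $(P)$. Together they define

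$$
z^{k+1}=\Phi(z^k,\theta).
$$

An *equilibrium* is a pair $(z,\theta)$ with $\Phi(z,\theta)=z$. Equilibria need not be isolated for fixed $\theta$, and in [1] they are not. A *branch* is a $C^1$ map $\theta\mapsto z(\theta)$ whose graph consists of equilibria.

The *local factor* $\rho(z,\theta)$ of an equilibrium is the infimum of the $r\in(0,1)$ with the following property. For some $K$ and all $(z^0,\tilde\theta)$ near $(z,\theta)$, the trajectory with data $\tilde\theta$ is defined and satisfies

$$
\|C_iz^k-x^*(\tilde\theta)\|\le Kr^k\big(\|z^0-z\|+\|\tilde\theta-\theta\|\big)\quad\text{for all } i,k. \tag{1}
$$

If there is no such $r$, we set $\rho=1$.

**Definition II.1.** An iteration *solves $(P)$ linearly* if it has a branch near $\theta=0$ and $\rho<1$ at every equilibrium near $(z(0),0)$. It *solves $(P)$ superlinearly* if, in addition,

$$
\|C_iz^k-x^*(\theta)\|^{1/k}\to0
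$$

for all $i$ and all $(z^0,\theta)$ near $(z(0),0)$.

This is the weakest usual notion of superlinear convergence. It concerns only the estimates and need not be uniform in the starting point.

## III. Main results

### A. Distributed algorithms

Using each edge of one spanning tree once, the network can broadcast a number from any agent. It can also deliver to any agent the sum of one number from each agent. Both algorithms below are standard methods [17], [18] arranged in terms of these two operations. In their description $f_i$ includes the perturbation.

**Algorithm $(B_1)$.** Agent 1 broadcasts $x=x_1$, and the others store it as their estimate. Each agent $i\le m$ keeps a multiplier $\mu_i$. For constants $\alpha,c>0$, the bracket below is summed at agent 1, and

$$
x_1^+=x-\alpha\Big[\sum_i\nabla f_i(x)+\sum_{i\le m}\big(\mu_i+ch_i(x)\big)\nabla h_i(x)\Big],\qquad \mu_i^+=\mu_i+\alpha h_i(x).
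$$

This uses $2n$ trees.

**Algorithm $(B_2)$.** Order the coordinates so that the $m$ leading principal minors of the constraint Jacobian at $x^*$ are nonzero. The state of agent $i$ is $x_i$.

1. For $j=1,\dots,m$, agent $j$ takes the equation $h_j(x_j)+\nabla h_j(x_j)'(x-x_j)=0$. It eliminates the first $j-1$ coordinates of $x$ using the equations already broadcast. It then solves for coordinate $j$ and broadcasts the $n-j+1$ coefficients of the result.

   All agents can now write the solutions of these equations as $\hat x+Zv$, where $v\in\mathbb R^d$ holds the last $d$ coordinates. They can also compute the vector $u_j$ that has entry $j$ equal to one, has later entries zero, and satisfies $\nabla h_i(x_i)'u_j=0$ for $i<j$.

2. For $j=m,\dots,1$, one scalar sum delivered to agent $j$ lets it compute
$$
\mu_j=-\frac{u_j'\big(\sum_i\nabla f_i(x_i)+\sum_{j<i\le m}\mu_i\nabla h_i(x_i)\big)}{u_j'\nabla h_j(x_j)}.
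$$

3. Agent $i$ forms $L_i=\nabla^2f_i(x_i)+\mu_i\nabla^2h_i(x_i)$, omitting the second term if $i>m$. It substitutes $x=\hat x+Zv$ into
$$
\nabla f_i(x_i)'(x-x_i)+\tfrac12(x-x_i)'L_i(x-x_i). \tag{2}
$$
   The $d+d(d+1)/2$ nonconstant coefficients are summed at agent 1, which broadcasts the minimizing $v$. Every agent sets $x_i^+=\hat x+Zv$.

The number of trees used is

$$
\sum_{j=1}^m(n-j+1)+m+2d+\frac{d(d+1)}2=\frac{n(n+5)}2-m.
$$

### B. Communication thresholds

Throughout, "iteration" has the meaning given in Section II-C.

**Theorem III.1.** *Let Assumption II.1 hold and let $\beta$ be a budget.*

*(a) If an iteration within the budget solves $(P)$ linearly, then $\tau(\beta)\ge2d$. If $\tau(\beta)\ge2n$, Algorithm $(B_1)$ does so for suitable $c$ and $\alpha$.*

*(b) If an iteration within the budget solves $(P)$ superlinearly, then $\tau(\beta)\ge d(d+5)/2$. If $\tau(\beta)\ge n(n+5)/2-m$, Algorithm $(B_2)$ does so, and converges quadratically.*

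*In particular, for $m=0$ the thresholds are exactly $2n$ and $n(n+5)/2$.*

One might hope to save communication by asking only for a linear rate that does not depend on conditioning. Take $m=0$ and nominal costs $f_i=0$, and define the classes of quadratic problems

$$
\mathcal Q=\Big\{\theta:\sum_iH_i\succ0\Big\},\qquad \mathcal Q_\kappa=\{\theta: I\preceq H_i\preceq\kappa I\ \text{ for all } i\}.
$$

Here $x^*(\theta)=-(\sum_iH_i)^{-1}\sum_ig_i$. An iteration *has factor $r$ on* $\Theta\subseteq\mathcal Q$ if it has a branch on an open set containing $\Theta$, and $\rho\le r$ at every equilibrium with $\theta\in\Theta$.

**Theorem III.2.** *Some iteration within the budget $\beta$ has a factor $r<1$ on $\mathcal Q$ if and only if $\tau(\beta)\ge n(n+5)/2$. In that case $r=0$ is attained.*

The next result allows the iteration to be tuned to $\kappa$. Its eigenvalue hypothesis says that the factor $r$ applies to the whole state, apart from neutral modes such as the redundant multipliers of [1].

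**Theorem III.3.** *Let $\kappa>1$, and let an iteration have factor $r<1$ on $\mathcal Q_\kappa$. Suppose that, at every equilibrium with $\theta\in\mathcal Q_\kappa$, each eigenvalue of $\partial_z\Phi$ other than $1$ has modulus at most $r$. If fewer than $n(n+5)/2$ messages cross some cut, then*

$$
1-r\le K\kappa^{-\gamma},
$$

*where $K,\gamma>0$ depend only on $n$, $N$, $q$ and the number of messages per iteration.*

We do not claim that the exponent $\gamma$ is sharp.

### C. Considerations on the results

The model contains the two Lagrangian methods of [1]. It also contains their method of multipliers once the penalty is constant, if the inner loop is a fixed finite sequence of steps. Exact local minimizations are allowed when their solutions are smooth. Periodic schemes are included by treating one period as one iteration.

EXTRA [19] and gradient tracking [20] with symmetric weights can be written with auxiliary variables that must sum to zero and that change by flows along edges. Storing each accumulated flow at one endpoint, and sending it to the other, removes this restriction on the initial state. Thus they enter the model at the cost of one more vector per edge.

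**Corollary III.1.** *Let Assumption II.1 hold. If an iteration sends at most $T$ vectors of $\mathbb R^n$ across each edge and solves $(P)$ superlinearly, then*

$$
T\ge\frac{(N-1)\,d(d+5)}{2n|\mathcal E|}.
$$

*Proof.* Each of the $d(d+5)/2$ trees given by Theorem III.1 has $N-1$ edges, and the total budget is $Tn|\mathcal E|$. ∎

On graphs of bounded degree with $m\le n/2$, any superlinear variant of the algorithms in [1] within this model therefore needs $\Omega(n)$ vector exchanges per iteration.

**Remark III.1.** The theorems do not cover randomized methods, nonperiodic parameter sequences, unbounded inner loops, or updates that are not smooth at the solution. The last restriction is essential. For $n=1$ and $N=2$, the secant method converges superlinearly with two messages per iteration, whereas a smooth iteration needs three. Quasi-Newton updates and the compression rules of [4], [6] are likewise not smooth at the solution.

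## IV. Splicing and linearizing equilibria

Fix an iteration with a branch, and a partition $\mathcal V_1,\dots,\mathcal V_\ell$ with $\ell\ge2$. Let $B$ be the number of messages between different parts, and let $M(\theta)\in\mathbb R^B$ list their values at $(z(\theta),\theta)$. The map $M$ is $C^1$. At an equilibrium we write $J=\partial_z\Phi$ and $D=\partial_\theta\Phi$.

**Proposition IV.1.** *Choose one equilibrium for each part. Suppose that every message between $\mathcal V_a$ and $\mathcal V_b$ has the same value in the equilibria chosen for $a$ and $b$. Give each agent the state and data it has in the equilibrium of its part. The resulting* splice *is an equilibrium, and each local map is evaluated at the same arguments as in the equilibrium of its part.*

*Proof.* We show by induction along the schedule that each message has its value from the equilibrium of its sender's part. By the hypothesis, this is also its value in the equilibrium of its recipient's part. Hence the arguments of the next message are unchanged. So are the arguments of the final updates. ∎

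By the chain rule, the entries of $J$ and $D$ are polynomials in the first derivatives of the local maps. These polynomials depend only on the schedule and the dimensions. At a splice, the derivatives belonging to one part depend only on the equilibrium chosen for that part.

**Proposition IV.2.** *At an equilibrium with $\rho<1$, the following hold.*

*(a) $C_iz=x^*(\theta)$ for all $i$. If $\zeta=J\zeta+D\vartheta$, then $C_i\zeta=\mathrm dx^*\vartheta$ for all $i$.*

*(b) $C_1J^k\to0$, and $C_1p_0(J)=0$ for a monic real divisor $p_0$ of the characteristic polynomial of $J$ whose roots have modulus at most $\rho$.*

*(c) If $p$ is a polynomial with $C_1p(J)=0$, and $\hat p(t)=(p(1)-p(t))/(1-t)$, then*

$$
p(1)\,\mathrm dx^*=C_1\hat p(J)D. \tag{3}
$$

*Proof.* Applying (1) at $(z,\theta)$ gives $C_iz=x^*(\theta)$. Apply it next at $(z+\epsilon\zeta,\theta+\epsilon\vartheta)$, divide by $\epsilon$, and let $\epsilon\to0$ with $k$ fixed. For each $r\in(\rho,1)$ we obtain

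$$
\Big\|C_iJ^k\zeta+\sum_{j<k}C_iJ^jD\vartheta-\mathrm dx^*\vartheta\Big\|\le Kr^k(\|\zeta\|+\|\vartheta\|).
$$

This proves (a). It also gives $C_1J^k=O(r^k)$ and $\mathrm dx^*=\sum_{j\ge0}C_1J^jD$.

The span of the rows of all $C_1J^k$ is invariant under right multiplication by $J$. The characteristic polynomial of this restriction serves as $p_0$.

For (c), multiply the identity $p(1)C_1=C_1\hat p(J)(I-J)$ on the right by $\sum_{j<k}J^jD$, and let $k\to\infty$. ∎

The next bound shows that the cost of agreeing on the solution adds to the cost of all other information in the messages. It uses a dimension count similar to the one for linear equality testing in [21].

**Proposition IV.3.** *Suppose that $\rho(z(\theta),\theta)<1$. Let $w$ be the rank of $\mathrm dM(\theta)$ on $U_0=\mathrm{Null}(\mathrm dx^*(\theta))$. Then*

$$
B\ge(\ell-1)d+w.
$$

*Proof.* Choose a set $\mathcal I$ of $w$ coordinates onto which $\mathrm dM(U_0)$ projects bijectively. Let $U_1$ be the space of directions $\vartheta$ for which these coordinates of $\mathrm dM\vartheta$ vanish. Then $U_0+U_1$ is the whole parameter space. Hence $U_1$ contains a $d$-dimensional subspace $U_2$ on which $\mathrm dx^*$ is injective.

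Consider tuples $(\vartheta^1,\dots,\vartheta^\ell)\in U_2^\ell$ such that

$$
\mathrm dM_j\vartheta^a=\mathrm dM_j\vartheta^b\quad\text{whenever message } j \text{ joins } \mathcal V_a \text{ and } \mathcal V_b.
$$

The equations with $j\in\mathcal I$ hold automatically, so at most $B-w$ remain.

Replace each local map by its derivative at the equilibrium. This linear iteration has the equilibria $(\mathrm dz\,\vartheta^a,\vartheta^a)$, and Proposition IV.1 lets us splice them. By Proposition IV.2(a), the agents of part $a$ have the estimate $\mathrm dx^*\vartheta^a$, and all estimates in the splice are equal. Thus $\vartheta^1=\dots=\vartheta^\ell$. The solution space has dimension at most $d$, so $\ell d-(B-w)\le d$. ∎

## V. Analysis of linear and superlinear convergence

### A. Supporting results

Both results below are proved in the Appendix. The first passes from individual trajectories to the linearization.

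**Lemma V.1.** *If $\rho<1$ and $C_1J^q\ne0$ at an equilibrium $(z,\theta)$, then there are trajectories with data $\theta$, starting arbitrarily close to $z$, for which $\limsup_k\|C_1z^k-x^*(\theta)\|^{1/k}>0$.*

**Lemma V.2.** *Let $X(\sigma)$ and $Y(t)$ be $C^1$ curves in $\mathbb S^d$, defined on open intervals, with $W=X(\sigma)+Y(t)\succ0$. Suppose that each entry of $W^{-1}$ is a finite sum of products of a continuous function of $\sigma$ and a continuous function of $t$. Then, for all $\sigma$ and $t$,*

$$
\operatorname{tr}\big(W^{-1}\dot X(\sigma)W^{-1}\dot Y(t)\big)=0.
$$

### B. Convergence of Algorithms $(B_1)$ and $(B_2)$

*Proof of sufficiency in Theorem III.1.* Both algorithms have a branch with estimates $x^*(\theta)$. If $J$ has spectral radius below one at $\theta=0$, then $\Phi(\cdot,\theta)$ is a local contraction in a suitable norm, uniformly for small $\theta$. All nearby equilibria then lie on the branch and satisfy (1).

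Algorithm $(B_1)$ is the centralized first-order method for the augmented Lagrangian. For large $c$, the Hessian of that Lagrangian in $x$ is positive definite at the solution. For small $\alpha$, the spectral radius is then below one [17, Section 4.4.1]. The stored copies add only zero eigenvalues.

For $(B_2)$, abbreviate $x^*(\theta)$ to $x^*$, let $\mu^*$ be its multiplier, and put $e=\max_i\|x_i-x^*\|$. For small $e$ and $\theta$, the pivots $u_j'\nabla h_j(x_j)$ are nonzero and $Z'(\sum_iL_i)Z\succ0$. Hence all local maps are smooth. Step 2 solves a nonsingular triangular system whose solution at $e=0$ is $\mu^*$. Thus $\mu=\mu^*+O(e)$.

The new point minimizes the sum of the models (2) subject to the linearized constraints. Taylor's formula gives

$$
\sum_i\big[\nabla f_i(x_i)+L_i(x^*-x_i)\big]+\sum_{i\le m}\mu_i^*\nabla h_i(x_i)=O(e^2),
$$

$$
h_j(x_j)+\nabla h_j(x_j)'(x^*-x_j)=O(e^2).
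$$

So $(x^*,\mu^*)$ satisfies the optimality system of this quadratic program up to $O(e^2)$. The matrix of that system has a uniformly bounded inverse by Assumption II.1. Therefore $x_i^+-x^*=O(e^2)$, uniformly for small $\theta$. This gives $J=0$ and quadratic convergence. ∎

### C. Necessary budgets

*Proof of necessity in Theorem III.1.* Fix a partition into $\ell$ parts and put $s=d(d+1)/2$. All equilibria below are taken in the neighborhood of Definition II.1.

*Step 1: a family with a common solution.* Translating $x$ changes each $\theta_i$ by an invertible linear map, so we may assume $x^*=0$. Near zero, the feasible set is a smooth graph over $d$ of the coordinates, denoted by $v$. On this graph the nominal cost is a function $\varphi(v)$ with $\nabla\varphi(0)=0$ and $Q=\nabla^2\varphi(0)\succ0$.

Choose one agent in each part. Perturb only these agents, by terms $g_a'v+\frac12v'H_av$ with $g_a\in\mathbb R^d$ and $H_a\in\mathbb S^d$. The perturbed solution $v^*$ is determined locally by

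$$
\nabla\varphi(v)+\sum_a(g_a+H_av)=0.
$$

Hence $x^*(\theta)=0$ exactly on the subspace $\Sigma=\{\sum_ag_a=0\}$, which has dimension $(\ell-1)d+\ell s$. On $\Sigma$,

$$
\frac{\partial v^*}{\partial g_1}=-W^{-1},\qquad W=Q+\sum_aH_a. \tag{4}
$$

In a small neighborhood of zero in $\Sigma$, choose a point $\theta^\circ$ at which $M|_\Sigma$ has maximal rank $w_0$. The rank is constant near $\theta^\circ$. The level set of $M|_\Sigma$ through $\theta^\circ$ is therefore locally a $C^1$ manifold $F$ of dimension $\dim\Sigma-w_0$. Since $\mathrm dx^*(\theta^\circ)$ vanishes on $\Sigma$, Proposition IV.3 gives

$$
B\ge2(\ell-1)d+\ell s-\dim F. \tag{5}
$$

*Step 2: the linear terms are constant on $F$.* For $\theta,\tilde\theta\in F$, splice part $a$ from the branch at $\theta$ with the other parts from the branch at $\tilde\theta$. All estimates are zero. By Proposition IV.2(a), the spliced data lie in $\Sigma$, which means that $g_a=\tilde g_a$.

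Thus $\dim F\le\ell s$, and (5) gives $B\ge2d(\ell-1)$. Proposition II.1 proves part (a).

*Step 3: the Hessians vary in orthogonal directions.* Now assume superlinear convergence. By Lemma V.1, $C_1J^q=0$ at every nearby equilibrium. Taking $p(t)=t^q$ in (3) gives

$$
\mathrm dx^*=\sum_{j<q}C_1J^jD. \tag{6}
$$

Let $E_a\subseteq\mathbb S^d$ be the projection of the tangent space of $F$ at $\theta^\circ$ onto the $H_a$ component. Fix $a\ne b$ and any two $C^1$ curves in $F$ through $\theta^\circ$, with parameters $\sigma$ and $t$. Splice part $a$ from the first curve, part $b$ from the second, and the other parts from $\theta^\circ$.

At this splice, $W$ has the form $X(\sigma)+Y(t)$. Each first derivative of a local map is a continuous function of $\sigma$ alone or of $t$ alone. By (4) and (6), the entries of $W^{-1}$ are polynomials in these derivatives. Lemma V.2 therefore applies. It shows that $E_a$ and $E_b$ are orthogonal for the inner product

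$$
\langle X,Y\rangle=\operatorname{tr}(W_\circ^{-1}XW_\circ^{-1}Y)
$$

on $\mathbb S^d$, where $W_\circ\succ0$ is the value of $W$ at $\theta^\circ$.

Together with Step 2, this gives $\dim F\le\sum_a\dim E_a\le s$. By (5),

$$
B\ge(\ell-1)(2d+s)=(\ell-1)\frac{d(d+5)}2.
$$

Proposition II.1 proves part (b). ∎

**Remark V.1.** Only one agent's superlinear convergence was used. The bound therefore holds even if all other agents are allowed to converge linearly.

## VI. Analysis of the dependence on conditioning

In this section $d=n$ and $s=n(n+1)/2$.

### A. Supporting result

A small piece of a level set was enough in Section V. We now need a level set with a large connected subset. The following consequence of classical dimension theory is proved in the Appendix.

**Lemma VI.1.** *Let $\Gamma$ be a $C^1$ map from a neighborhood of a closed box in $\mathbb R^w$ into a Euclidean space, where $w\ge1$. If its rank is less than $w$ throughout the box, then $\Gamma$ is constant on a compact connected subset of the box that meets two opposite faces.*

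### B. Non-convex local costs

*Proof of Theorem III.2.* Algorithm $(B_2)$ solves every problem in $\mathcal Q$ in one iteration, which proves sufficiency.

Conversely, suppose that an iteration has factor $r<1$ on $\mathcal Q$ and that some partition has $B<(\ell-1)(2n+s)$. Give nonzero data to at most one chosen agent in each part, subject to

$$
\sum_ag_a=0,\qquad\sum_aH_a=I.
$$

This family has $x^*=0$. Its coordinates are the $(\ell-1)(n+s)$ independent entries of $(g_a,H_a)_{a<\ell}$. By Proposition IV.3, the rank of $M$ on the family is everywhere smaller than this number. Lemma VI.1, applied to the unit cube, gives a compact connected set $F$ on which $M$ is constant and some coordinate ranges over $[0,1]$.

For $\theta,\tilde\theta\in F$, splice part $a$ from $\theta$ with the other parts from $\tilde\theta$. All estimates are zero, and the total Hessian is

$$
W=I+H_a-\tilde H_a.
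$$

When $\theta$ and $\tilde\theta$ are close, $W\succ0$, and Proposition IV.2(a) gives $g_a=\tilde g_a$. Each $g_a$ is thus locally constant on $F$, and hence constant.

The varying coordinate is therefore an entry of some $H_a$. Fix this $a$. For some pair we have $\|H_a-\tilde H_a\|\ge1$, and after exchanging the two points if necessary, $\lambda_{\min}(W)\le0$. On the diagonal of the connected set $F\times F$ we have $\lambda_{\min}(W)=1$. So $\lambda_{\min}(W)$ takes every value in $(0,1]$.

Since $F$ is compact, $J$ and $D$ are bounded over all these splices. Whenever $W\succ0$, the polynomial $p_0$ of Proposition IV.2 has coefficients bounded by $2^q$, and $p_0(1)\ge(1-r)^q$. Identity (3) then bounds $\mathrm dx^*$, and hence $W^{-1}$, uniformly. This is a contradiction, and Proposition II.1 completes the proof. ∎

### C. Strongly convex local costs

*Proof of Theorem III.3.* Let the sides of the cut have $N_1$ and $N_2$ agents, and put $\Lambda=(\log\kappa)/(2n)$. Give every agent the Hessian

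$$
H=\sqrt\kappa\,e^S,\qquad S\in\mathbb S^n,\quad |S_{ij}|\le\Lambda.
$$

Then $I\preceq H\preceq\kappa I$. Give one agent on the first side the linear term $g\in[0,1]^n$, and one agent on the second side the term $-g$. All other linear terms are zero.

This family is parametrized by a box of dimension $n+s$, and $x^*=0$ on it. By Proposition IV.3, the rank of $M$ on the box is at most $B-n<n+s$. Let $F$ be the set given by Lemma VI.1.

For $\theta,\tilde\theta\in F$, splice the first side from $\theta$ with the second from $\tilde\theta$. Every such splice has data in $\mathcal Q_\kappa$, so $g$ is constant on $F$ as before. Hence some entry of $S$ ranges over $[-\Lambda,\Lambda]$ on $F$.

*A kernel of bounded rank.* At the splices, the eigenvalues of $J$ vary continuously and lie in $\{1\}\cup\{|\lambda|\le r\}$. The algebraic multiplicity $\nu$ of the eigenvalue $1$ is therefore constant on $F\times F$. Put

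$$
p(t)=\frac{\det(tI-J)}{(t-1)^\nu}.
$$

The coefficients of $p$ are fixed polynomials in the entries of $J$, and $(1-r)^q\le p(1)\le2^q$. Since $p_0$ divides $p$, identity (3) applies. Take the determinant of its block corresponding to one agent's linear term. It follows that

$$
\frac{p(1)^n}{\det(N_1H+N_2\tilde H)} \tag{7}
$$

is a fixed polynomial in the first derivatives of the local maps.

Consequently (7) is a sum of at most $R$ products of a function of $\theta$ and a function of $\tilde\theta$. There are finitely many schedules, cuts and values of $\nu$ for iterations of a given size. So $R$ can be chosen to depend only on the quantities listed in the theorem.

Let $\omega=N_2/N$ and multiply (7) by $N^n(\det H)^{1-\omega}(\det\tilde H)^\omega$. The resulting kernel still has rank at most $R$, and equals

$$
\Psi(\theta,\tilde\theta)=p(1)^n\prod_{j=1}^n\frac{t_j^\omega}{1-\omega+\omega t_j},
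$$

where the $t_j>0$ are the eigenvalues of $H^{-1}\tilde H$. Each factor in the product is at most one, by the inequality of arithmetic and geometric means. If $|\log t_j|\ge\delta$, that factor is at most $Ne^{-\delta/N}$, because $1/N\le\omega\le1-1/N$.

*A nearly diagonal submatrix.* Choose $R+1$ points of $F$ at which the varying entry of $S$ takes values spaced by $\delta=2\Lambda/R$. Any two of them satisfy $\|S-\tilde S\|\ge\delta$.

If $\delta_0=\max_j|\log t_j|$, then $e^{-\delta_0}H\preceq\tilde H\preceq e^{\delta_0}H$. Operator monotonicity of the logarithm gives $\|S-\tilde S\|\le\delta_0$. Thus $\delta_0\ge\delta$ for any two distinct chosen points.

The matrix of $\Psi$ on these points has diagonal entries at least $(1-r)^{qn}$. Its other entries are positive and at most $2^{qn}Ne^{-\delta/N}$. It is singular, so it is not strictly diagonally dominant. Therefore

$$
(1-r)^{qn}\le RN\,2^{qn}\,\kappa^{-1/(nNR)}.
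$$

This is the claim, with $K=2(RN)^{1/(qn)}$ and $\gamma=1/(qn^2NR)$. ∎

## Appendix

### A. Proofs of the supporting results for superlinear convergence

*Proof of Lemma V.1.* We use the Lyapunov–Perron construction. Since $C_1J^q\ne0$, there is a complex generalized eigenvector $u$ of $J$ with eigenvalue $\lambda\ne0$ and $C_1u\ne0$. Then $C_1J^ku$ is $\lambda^k$ times a nonzero vector polynomial in $k$. Proposition IV.2(b) forces $|\lambda|<1$. For $\zeta$ equal to either the real or the imaginary part of $u$,

$$
\limsup_k\|C_1J^k\zeta\|^{1/k}=|\lambda|.
$$

Choose $\delta\in(|\lambda|^2,|\lambda|)$ that is not the modulus of an eigenvalue of $J$. Let $\mathcal B$ be the Banach space of sequences $(e_k)_{k\ge0}$ in $\mathbb R^q$ with finite norm $\sup_k\delta^{-k}\|e_k\|$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $J$ for the moduli below and above $\delta$. The formula

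$$
(Gy)_k=\sum_{j<k}J^{k-1-j}\Pi_-y_j-\sum_{j\ge k}J^{k-1-j}\Pi_+y_j,
$$

with negative powers taken on the range of $\Pi_+$, defines a bounded operator on $\mathcal B$. It satisfies $(Gy)_{k+1}-J(Gy)_k=y_k$.

Write $\Phi(z+\xi,\theta)=z+J\xi+\psi(\xi)$, where $\psi(0)=0$ and $\mathrm d\psi(\xi)=O(\|\xi\|)$. On the closed ball of radius $\epsilon$ in $\mathcal B$, consider the map

$$
e\longmapsto G\big((\psi(\epsilon J^k\zeta+e_k))_{k\ge0}\big).
$$

Since $\|J^k\zeta\|^2=O(\delta^k)$, its values have norm $O(\epsilon^2)$ and its Lipschitz constant is $O(\epsilon)$. For small $\epsilon$ it has a fixed point $e$.

Then $z^k=z+\epsilon J^k\zeta+e_k$ is a trajectory starting within $O(\epsilon)$ of $z$. The error of agent 1 is $\epsilon C_1J^k\zeta+O(\delta^k)$. The $k$th root of its norm has upper limit $|\lambda|>0$. ∎

*Proof of Lemma V.2.* We use Rosenlicht's theorem [22]: if $\mathcal X$ and $\mathcal Y$ are irreducible complex affine varieties, every invertible regular function on $\mathcal X\times\mathcal Y$ is the product of an invertible regular function on $\mathcal X$ and one on $\mathcal Y$.

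Let the vector $\xi(\sigma)$ list the entries of $X(\sigma)$ and the functions of $\sigma$ in the representation of $W^{-1}$. Define $\eta(t)$ in the same way. There are polynomials $\Delta$ and $\bar\Delta$ with

$$
\det W=\Delta(\xi(\sigma),\eta(t)),\qquad \det W^{-1}=\bar\Delta(\xi(\sigma),\eta(t)).
$$

Take any open interval of values of $\sigma$. By the descending chain condition for algebraic sets, it has a nonempty open subinterval $I_1$ for which the complex Zariski closure $\mathcal X$ of $\xi(I_1)$ is minimal.

This closure is irreducible. Otherwise write $\mathcal X=\mathcal X_1\cup\mathcal X_2$ with proper closed subsets. Some point of $I_1$ is mapped outside $\mathcal X_1$. By continuity, a subinterval is mapped outside $\mathcal X_1$ and hence into $\mathcal X_2$, contradicting minimality. In the same way, any open interval of values of $t$ contains a subinterval $I_2$ for which $\eta(I_2)$ has an irreducible closure $\mathcal Y$.

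The set $\xi(I_1)\times\eta(I_2)$ is Zariski dense in $\mathcal X\times\mathcal Y$, so $\Delta\bar\Delta=1$ on the latter. Rosenlicht's theorem now shows that, on $I_1\times I_2$, the function $\log\det W$ is a sum of a function of $\sigma$ and a function of $t$. Hence

$$
\partial_t\log\det W=\operatorname{tr}(W^{-1}\dot Y)
$$

does not depend on $\sigma$ there. Differentiating in $\sigma$ gives the claimed identity on $I_1\times I_2$. Every open rectangle contains such a smaller rectangle, so the identity holds everywhere by continuity. ∎

### B. Proof of the supporting result for the dependence on conditioning

*Proof of Lemma VI.1.* We use two classical facts [23, Chapters IV, V and VII].

- A compact metric space of zero $w$-dimensional Hausdorff measure has dimension at most $w-1$. It therefore has finite open covers of arbitrarily small mesh in which no point belongs to more than $w$ sets.
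- If no member of a finite open cover of a $w$-dimensional box meets two opposite faces, then some point belongs to at least $w+1$ members. This is Lebesgue's covering theorem.

By the area formula, the image of the box under $\Gamma$ has zero $w$-dimensional Hausdorff measure. For each integer $j\ge1$, cover this image as in the first fact by sets of diameter at most $1/j$. The connected components of their preimages are relatively open and cover the box. No point belongs to more than $w$ of them.

Applying the second fact to a finite subcover gives a connected set $F_j$ that meets two opposite faces and satisfies $\operatorname{diam}\Gamma(F_j)\le1/j$. Pass to a subsequence along which the pair of faces is fixed and the closures of the $F_j$ converge in the Hausdorff metric. The limit is compact and connected, it meets both faces, and $\Gamma$ is constant on it. ∎
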